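# BEYOND SPECTRAL NORMS: SHARP OVER-SMOOTHING THRESHOLDS FOR HYPERGRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep hypergraph neural networks (HGNNs) are known to *over-smooth* when the second eigenvalue $\lambda_2$ of the propagation operator, multiplied by the spectral norms of the weights in a layer, is below one. This condition can miss the true threshold by an arbitrarily large factor. We replace the product of norms by a semidefinite quantity that is never larger. For coordinatewise 1-Lipschitz activations, we prove that it is the best possible constant for every sequence of weights. We then compare it with the *graph-free gain* $\hat g$, the worst-case growth per layer of the network with its hypergraph removed. Under shared-incidence aggregation, the worst-case rate always lies between $\lambda_2\hat g$ and $K_G^2\lambda_2\hat g$, where $K_G<1.79$ is Grothendieck's constant. With one signed weight matrix per layer, $\lambda_2\hat g<1/K_G$ forces over-smoothing, and the threshold $1/K_G$ is exact. For activations that mix channels, no universal constant exists. In that case we identify the exact substitute for $\lambda_2$ for every pair of averaging operators.

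## 1 INTRODUCTION

An HGNN layer pools node features into hyperedges, transforms them, and pools them back (Feng et al., 2019). Many such layers can make the nodes indistinguishable. The standard guarantees for this collapse multiply a contraction factor of the hypergraph by an expansion factor of the weights. Anonymous (2027, Theorem 4.4) proves such a guarantee for two-stage layers with shared-incidence aggregation and channel maps $\Theta_1^{(l)},\Theta_2^{(l)}$:

$$\mathcal E_P(X^{(l+1)})\le\lambda_2^2\,\|\Theta_1^{(l)}\|_2^2\,\|\Theta_2^{(l)}\|_2^2\;\mathcal E_P(X^{(l)}). \tag{1}$$

Here $\mathcal E_P$ is an energy that vanishes exactly on collapsed features.

The norms in (1) can greatly overstate the expansion. Rescaling the hidden units of a ReLU network, for example, can make them arbitrarily large without changing its function. Linearizing at a collapsed state suggests using the growth rate $\hat g$ of products of layer Jacobians instead. Away from collapse, however, nodes have different activation patterns and aggregation mixes them. This raises two questions: *(1) What is the best constant that can replace the spectral norms? (2) How far does $\hat g$ determine over-smoothing from arbitrary inputs?*

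We make three contributions. First, we strengthen (1) under its original hypotheses, and show that the new constant is optimal for coordinatewise activations (Theorem 4.2). Second, for these activations we determine the worst-case rate up to an absolute factor, for all weights and all shared-incidence operators. With one signed weight matrix per layer, the best factor is exactly Grothendieck's constant (Theorems 4.4 and 4.5). Third, we drop both the coordinatewise and the shared-incidence assumptions and find the exact threshold in terms of $\hat g$ (Theorem 4.7).

## 2 RELATED WORK

**Conditions for collapse.** Products of spectral norms appear in the guarantees of Oono & Suzuki (2020), Cai & Wang (2020), Chen et al. (2022a) and Zhang et al. (2026). Ed-dib & Aboussalah (2026) assume spectral norms at most one. Wu et al. (2023) use products of entrywise absolute values, and also cover attention, which we do not. Zhang et al. (2026) note that it is unclear which of the two kinds of condition is more significant. For coordinatewise activations, our constant is bounded by both products. The master-stability analysis of Zhu et al. (2026), following Pecora & Carroll (1998), describes small deviations from a collapsed state, whereas our bounds are global.

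**Lipschitz certificates.** The graph-free gain is studied by Virmaux & Scaman (2018) and Combettes & Pesquet (2020). Semidefinite certificates for multilayer perceptrons are due to Fazlyab et al. (2019), with a layerwise form in Xu & Sivaranjani (2024). Wang et al. (2022) use Grothendieck inequalities to bound their accuracy for one hidden layer. Our comparison at arbitrary depth combines the extremal norms of Rota & Strang (1960) with the lattice inequality of Krivine (1974). Lyapunov functions that pair a node form with a channel form go back to Wu & Chua (1995). Our converse resembles the necessity of diagonal scalings in robust control (Shamma, 1994). The main new step is to realize a dual solution on a single unweighted hypergraph.

**Couplings.** Contraction in transport distance is a classical tool (Bubley & Dyer, 1997; Ollivier, 2009), applied to over-smoothing by Nguyen et al. (2023). Chen et al. (2022b) iterate transport distances to compare graphs, and Burdzy & Kendall (2000) study when couplings attain the spectral gap. The upper bound in Theorem 4.7 is an argument of this kind, and we prove a matching converse.

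## 3 PROBLEM FORMULATION

Consider a connected hypergraph with $n\ge2$ nodes and $m$ hyperedges. The nonnegative matrices $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$ are positive exactly on incident pairs. Write $P=BA$, with Perron eigenvalue $\lambda_1$ and eigenvector $\psi>0$, and set $\psi_E=A\psi$. A network of depth $L$ and width $h$ has $T=2L$ stages:

$$U^{(t)}=\phi_t\big(C_tU^{(t-1)}W_t^\top\big),\qquad C_t=A\ \ (t\text{ odd}),\qquad C_t=B\ \ (t\text{ even}). \tag{2}$$

The node features are $X^{(l)}=U^{(2l)}$, and the channel maps are $\Theta_i^{(l)}=W_{2l+i}^\top$. Each $\phi_t$ applies one map to every row. As in (1), a node activation must be positively homogeneous unless $\psi$ is constant, and a hyperedge activation must be positively homogeneous unless $\psi_E$ is constant.

**Shared incidence.** The pair $(A,B)$ has *shared incidence* if $\Pi B=A^\top\Pi_E$ for positive diagonal matrices $\Pi=\operatorname{diag}(\pi)$ and $\Pi_E$. This includes HGNN, HNHN, UniGCN and *mean aggregation*, in which both stages take unweighted averages (Anonymous, 2027). The matrices $A$ and $B$ are then adjoint in the weighted inner products, so $P$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge0$. The energies of Anonymous (2027) are

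$$\mathcal E_P(X)=\operatorname{tr}\big(X^\top\Pi(I-P/\lambda_1)X\big),\qquad \mathcal E_E(Z)=\operatorname{tr}\big(Z^\top\Pi_E(I-AB/\lambda_1)Z\big).$$

**Graph-free gain.** Let $\mathcal D$ be a compact set of $h\times h$ matrices. An activation has *class* $\mathcal D$ if, for all $x,y$, some $D\in\mathcal D$ satisfies $\phi(x)-\phi(y)=D(x-y)$. Table 1 lists the classes that we use.

| Class | Matrices | Activations |
|---|---|---|
| $\mathcal D_2$ | spectral norm at most 1 | all 1-Lipschitz row maps, as in (1) |
| $\mathcal D_\pm$ | diagonal, entries in $[-1,1]$ | coordinatewise 1-Lipschitz maps |
| $\mathcal D_+$ | diagonal, entries in $[0,1]$ | ReLU, leaky ReLU, tanh, sigmoid |
| $\mathcal D_\infty$ | $\ell_\infty$ operator norm at most 1 | sorting, maxima over channels |

Table 1. Activation classes. Adding a bias does not change the class.

The *graph-free gain* and its growth rate are

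$$g_L=\max_{D_1,\dots,D_T\in\mathcal D}\|D_TW_T\cdots D_1W_1\|_2,\qquad \hat g=\limsup_{L\to\infty}g_L^{1/L}. \tag{3}$$

For $\mathcal D_+$, the number $g_L$ is the Lipschitz constant of the ReLU perceptron with weights $W_t$, maximized over its biases.

**A motivating example.** Take ReLU activations and $W_t=s\,ab^\top$, where $a=(1,1/\tau)^\top$, $b=(1,-\tau)^\top$ and $s,\tau>0$. Bound (1) gives collapse only when $\lambda_2s^2(\tau+1/\tau)^2<1$. Yet $\max_{D\in\mathcal D_+}|b^\top Da|=1$, so $\hat g=s^2$. Section 5 shows that $\lambda_2s^2<1$ suffices.

## 4 MAIN RESULTS

We let the energy use a different channel metric at each stage. Appendix A contains all proofs.

**Definition 4.1 (Quadratic gain).** Let $q_L^2$ be the infimum of the numbers $\gamma$ for which there are symmetric matrices $M_t$ with

$$M_0=\gamma I,\qquad M_T=I,\qquad W_t^\top D^\top M_tDW_t\preceq M_{t-1}\quad(1\le t\le T,\ D\in\mathcal D). \tag{4}$$

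**Theorem 4.2.** *Under shared incidence, every network (2) with activations of class $\mathcal D$ satisfies*

$$\mathcal E_P(X^{(L)})\le\lambda_2^{2L}\,q_L^2\;\mathcal E_P(X^{(0)}). \tag{5}$$

*For $\mathcal D=\mathcal D_\pm$, the constant is optimal for every $L$ and every choice of weights. That is, if $q_L$ is replaced by a smaller nonnegative number, then (5) fails for some activations in the class and some input on an unweighted hypergraph with mean aggregation.*

**Remark 4.3.** For $\mathcal D\subseteq\mathcal D_2$, taking each $M_t$ to be a multiple of the identity gives $q_L\le\prod_t\|W_t\|_2$. Thus (5) with $L=1$ contains (1). For $\mathcal D_+$, take $M_1=W_2^\top W_2$ and write $D=(I+S)/2$ with $\|S\|_2\le1$, as in Combettes & Pesquet (2020). This gives

$$q_1\le\tfrac12\big(\|\Theta_1\Theta_2\|_2+\|\Theta_1\|_2\|\Theta_2\|_2\big),$$

which already improves (1) unless $\|\Theta_1\Theta_2\|_2=\|\Theta_1\|_2\|\Theta_2\|_2$.

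The optimality in Theorem 4.2 is over all hypergraphs. We next show that (5) is nearly optimal on each individual one. Fix the hypergraph and the weights, and define the worst-case factor

$$\Gamma_L=\sup\sqrt{\mathcal E_P(X^{(L)})/\mathcal E_P(X^{(0)})},$$

where the supremum is over inputs of positive energy and activations of class $\mathcal D$. Let $\bar q_L$ be the quadratic gain for $\mathcal D_\pm$ with every $M_t$ required to be diagonal. Its constraints reduce to $W_t^\top M_tW_t\preceq M_{t-1}$, so it is given by a semidefinite program with $O(Lh)$ variables.

Grothendieck's constant $K_G$ is the least number such that

$$\sum_{i,j}s_{ij}\langle u_i,v_j\rangle\le K_G\max_{\epsilon_i,\epsilon'_j=\pm1}\sum_{i,j}s_{ij}\epsilon_i\epsilon'_j \tag{6}$$

for all real matrices $(s_{ij})$ and all unit vectors $u_i,v_j$ in a real Hilbert space. It satisfies $1.67<K_G<1.79$ (see Pisier, 2012).

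**Theorem 4.4.** *Assume shared incidence, and let $\nu\le2L$ be the number of matrices $W_t$ with a negative entry. For the class $\mathcal D_\pm$,*

$$\lambda_2^Lg_L\ \le\ \Gamma_L\ \le\ \lambda_2^Lq_L\ \le\ \lambda_2^L\bar q_L\ \le\ K_G^{\nu}\,\lambda_2^Lg_L. \tag{7}$$

*Moreover, $\bar q_L\le\big\||W_T|\cdots|W_1|\big\|_2$. For the class $\mathcal D_+$, with its own gain $g_L$,*

$$\lambda_2^Lg_L\le\Gamma_L\le4^LK_G^\nu\,\lambda_2^Lg_L. \tag{8}$$

*If $A$ and $B$ are row-stochastic, ReLU with suitable biases attains the lower bound in (8).*

For $\mathcal D_\pm$, every input therefore collapses exponentially if $\lambda_2\hat g<1/K_G^2$, while $\Gamma_L$ is unbounded if $\lambda_2\hat g>1$. These constants depend on neither the width nor the hypergraph. If every $\Theta_2^{(l)}$ is entrywise nonnegative, for example the identity, then $\lambda_2\hat g<1/K_G$ suffices. The next theorem shows that this last threshold is exact.

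**Theorem 4.5.** *For every $c>1/K_G$, there are an unweighted hypergraph with mean aggregation and a layer of class $\mathcal D_\pm$, repeated at every depth, such that:*

1. *$\Theta_2$ is a positive multiple of the identity;*
2. *$\lambda_2\hat g<c$;*
3. *the layer has an attracting fixed point of positive energy.*

*Without the first requirement, the same holds for every $c>1/2$ at width $h=4$.*

Thus the linearized condition $\lambda_2\hat g<1$ does not imply global collapse, even though it accounts for every sequence of activation patterns.

We now allow arbitrary activation classes and any row-stochastic $A,B$, with or without shared incidence. For homogeneous activations, stochasticity is no restriction: divide the rows of the features by $\psi$ and $\psi_E$, and absorb $\lambda_1$ into $\Theta_2$.

**Definition 4.6 (Coupling rate).** Let $d_0(u,v)=\mathbf 1[u\ne v]$ on nodes, and set

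$$d_t(a,b)=\min_\omega\sum_{i,j}\omega(i,j)\,d_{t-1}(i,j),$$

where $\omega$ ranges over couplings of rows $a$ and $b$ of $C_t$. Put $c_L=\max d_{2L}$ and $\kappa=\lim_Lc_L^{1/L}$.

**Theorem 4.7.** *Let $A,B$ be row-stochastic, and write $\operatorname{osc}(X)=\max_{u,v}\|x_u-x_v\|_2$. Then $\kappa$ exists, $\kappa<1$, and for every class $\mathcal D$,*

$$\operatorname{osc}(X^{(L)})\le c_L\,g_L\operatorname{osc}(X^{(0)}). \tag{9}$$

*Hence $\kappa\hat g<1$ implies exponential collapse. Conversely, for every such pair with $\kappa>0$, there is a repeated layer of class $\mathcal D_\infty$ and width $\max(m,n)^2$ with $\kappa\hat g=1$ and a nonconstant fixed point.*

For common activations, the losses relative to $\lambda_2\hat g$ affect whether collapse occurs, but typically not its eventual speed.

**Proposition 4.8.** *Let $A,B$ be row-stochastic with shared incidence, and let all layers have the same weights. Let $\phi_t(x)=\sigma(x+b_t)$ coordinatewise, where $\sigma$ is nondecreasing and 1-Lipschitz, and $\sigma'$ is uniformly continuous on each interval between finitely many kinks. Assume that the $b_t$ are independent and that their coordinates have uniformly bounded densities. If the bound (5) or (9) for $\mathcal D_+$ decays exponentially, then for each input, almost surely,*

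$$\limsup_{L\to\infty}\mathcal E_P(X^{(L)})^{1/(2L)}\le\lambda_2\hat g.$$

*If $\sigma$ has no kinks, this holds for every bias sequence.*

## 5 EXAMPLES

All examples are computed in closed form.

### 5.1 Weights

In the example of Section 3, the matrices $M_t=s^{2(T-t)}\|a\|_2^2\,bb^\top$ for $0<t<T$ are feasible in (4). They give

$$q_L=g_L=s^{2L}(\tau+1/\tau).$$

The exact threshold for $\mathcal D_+$ is therefore $\lambda_2s^2=1$ under every shared-incidence operator. Bound (1) misses it by the unbounded factor $(\tau+1/\tau)^2$. Entrywise absolute values miss it by a factor of four, as does (1) after the best diagonal rescaling of the channels.

### 5.2 Hypergraphs

We use mean aggregation. Applying (9) to linear propagation shows that $\kappa\ge\lambda_2$.

**Cycles.** View the $n$-cycle as a 2-uniform hypergraph, so that $\lambda_2=\cos^2(\pi/n)$. Give points $r$ steps apart the distance $\sin(\pi r/n)$. Moving two walkers in opposite directions multiplies their expected distance by $\cos(\pi/n)$ at each stage. Thus $\kappa=\lambda_2$, and $\lambda_2\hat g=1$ is the exact threshold for every class and all weights.

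**Projective planes.** Take the points of a plane of order $p$ as nodes and its lines as hyperedges. Two lines share one of their $p+1$ points, and dually for points, so $\kappa=p^2/(p+1)^2$. The incidence matrix satisfies $HH^\top=pI+\mathbf 1\mathbf 1^\top$, so $\lambda_2=p/(p+1)^2$. Coordinatewise networks therefore collapse whenever $\hat g<p/K_G^2$, while a channel-mixing network avoids collapse at $\hat g=(1+1/p)^2$. Theorem 4.4 cannot extend to all activation classes with any absolute constant.

## 6 DISCUSSION AND FUTURE WORK

For coordinatewise activations, the quadratic gain is the optimal replacement for the spectral norms in (1). Together with Theorem 4.4, it locates the over-smoothing threshold up to an absolute factor. For general activations, the coupling rate takes the place of $\lambda_2$.

Several questions remain. First, with two signed weight matrices per layer, we locate the universal threshold for $\lambda_2\hat g$ only within $[1/K_G^2,\,1/2]$. Second, the extremal examples in Theorems 4.2 and 4.5 use dense hypergraphs and specially constructed activations. We do not know the best constant for ReLU, or for a prescribed $\lambda_2$ close to $\lambda_1$. Third, our results concern absolute energy under fixed aggregation, and they do not cover attention or initial residuals.

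## APPENDIX

## A PROOFS OF THE MAIN RESULTS

We first prove two lemmas, and then the results of Section 4 in order. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. A seminorm is *absolute* if sign matrices preserve it. By convexity, an absolute seminorm is monotone in the absolute values of the coordinates.

The first lemma is the finite-dimensional case of Krivine's (1974) inequality.

**Lemma A.1.** *Let $N,N'$ be absolute seminorms with $N'(Wx)\le N(x)$ for all $x$. For $\Sigma\succeq0$, put $a_j=\sqrt{\Sigma_{jj}}$ and $b_i=\sqrt{(W\Sigma W^\top)_{ii}}$. Then $N'(b)\le K_GN(a)$, and $b\le|W|a$ entrywise. In particular, $N'(b)\le N(a)$ if $W$ is entrywise nonnegative.*

*Proof.* Write $\Sigma$ as the Gram matrix of vectors $a_jv_j$ with $\|v_j\|=1$. Then $\sum_jW_{ij}a_jv_j=b_iu_i$ for unit vectors $u_i$, which gives $b\le|W|a$.

By Hahn–Banach, choose $\xi$ with $\xi^\top b=N'(b)$ and $\xi^\top y\le N'(y)$ for all $y$. Set $s_{ij}=\xi_iW_{ij}a_j$. The left side of (6) equals $N'(b)$. Each signed sum on the right has the form $\xi^\top DWD'a$ for sign matrices $D,D'$, and is at most $N(a)$. □

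For the second lemma, write $\Sigma\xrightarrow{W}\Sigma'$ if there are finitely many vectors $z_i$ and sign matrices $D_i$ such that

$$\Sigma=\sum_iz_iz_i^\top,\qquad\Sigma'=\sum_iy_iy_i^\top,\qquad y_i=D_iWz_i. \tag{10}$$

Under mean aggregation, normalize $\pi$ to have sum one, and let $\operatorname{Var}(X)$ be the total variance of the rows of $X$ under $\pi$. The spectral theorem gives

$$(1-\lambda_2)\operatorname{Var}(X)\le\mathcal E_P(X)\le\operatorname{Var}(X). \tag{11}$$

**Lemma A.2 (Realization).** *Let $\Sigma_0\xrightarrow{W_1}\cdots\xrightarrow{W_T}\Sigma_T$, with $T$ even and $\Sigma_0\ne0$, and let $0<\theta<1$. For every sufficiently small $\varepsilon>0$, there are activations of class $\mathcal D_\pm$ and a sequence of connected unweighted hypergraphs and inputs with the following property. Under mean aggregation and the weights $W_t/(\theta\varepsilon)$,*

$$\lambda_2\to\varepsilon^2,\qquad\operatorname{Var}(U^{(0)})\to\operatorname{tr}\Sigma_0,\qquad\operatorname{Var}(U^{(T)})\to\operatorname{tr}\Sigma_T,$$

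*and $U^{(T)}$ is unchanged by small perturbations of the input. If $T=2$ and $\Sigma_2=\Sigma_0$, one can also arrange that $U^{(2)}=U^{(0)}$.*

*Proof.* Let $(z_{t,i},D_{t,i},y_{t,i})$, for $i=1,2,\dots$, satisfy (10) at stage $t$. Replace each pair $(z,D)$ by the two pairs $(z/\sqrt2,\pm D)$. This preserves (10) and ensures

$$\sum_iz_{t,i}y_{t,i}^\top=0. \tag{12}$$

Also write $\Sigma_0=\sum_iy_{0,i}y_{0,i}^\top$.

*Activations.* For a large number $R$, prescribe

$$\phi_t(0)=0,\qquad\phi_t\big(\pm R^iW_tz_{t,i}/\theta\big)=\pm R^iy_{t,i}. \tag{13}$$

Fix one coordinate. Each prescribed value is $\pm\theta$ times its argument, and the prescription is odd. Nonzero arguments with different indices $i$ have ratios tending to zero or infinity as $R\to\infty$. Hence the absolute value of every difference quotient tends to $\theta$.

Fix $R>T+2$ so large that all these absolute values are below one. The finite data in each coordinate then have a 1-Lipschitz interpolant that is constant near every prescribed argument. These interpolants define $\phi_t$.

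*Types.* Introduce types $(t,i,\pm)$, each of mass $R^{-2i}/2$. They are node types for even $t$ and hyperedge types for odd $t$. The total mass on each side is below one, and we give the remainder to one extra type on that side.

Define the vector-valued functions $Y_t$ and, for $t\ge1$, $Z_t$. They equal $\pm R^iy_{t,i}$ and $\pm R^iz_{t,i}$ on $(t,i,\pm)$, and zero elsewhere. They have mean zero, and

$$\mathbb E\,Y_tY_t^\top=\Sigma_t,\qquad\mathbb E\,Z_tZ_t^\top=\Sigma_{t-1}.$$

Work in the direct sum of the $L^2$ spaces of node types and hyperedge types. Let $\mathcal Y_t$ and $\mathcal Z_t$ be the spans of the coordinates of $Y_t$ and $Z_t$. These subspaces are mutually orthogonal, by (12) and disjointness of supports. Since their Gram matrices agree, an isometry $\mathcal Y_{t-1}\to\mathcal Z_t$ sends $Y_{t-1}$ to $Z_t$.

Let $\mathcal K$ act as this isometry on $\mathcal Y_{t-1}$, as its inverse on $\mathcal Z_t$, and as zero on the orthogonal complement of all these pairs. Then $\mathcal K$ is self-adjoint, has norm one, exchanges the two sides, and annihilates the constants on each side. Both of its directions are therefore given by one kernel $k(v,e)$, which has mean zero in each variable.

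*Hypergraphs.* Let $\varepsilon<\min(1,1/\max|k|)$. Take $\lceil N\mu\rceil$ copies of each type of mass $\mu$. Place each node of type $v$ in each hyperedge of type $e$ independently, with probability $(1+\varepsilon k(v,e))/2$. The following statements hold with probability tending to one as $N\to\infty$.

By Hoeffding's inequality and a union bound, all neighbor counts by type are within $O(\sqrt{N\log N})$ of their means. Thus all degrees and hyperedge sizes are $(1/2+o(1))N$. Viewing functions of types as feature matrices, we also have

$$C_tY_{t-1}=\varepsilon Z_t+o(1)\quad\text{uniformly over rows}. \tag{14}$$

The incidence matrix $H$ has independent bounded entries, so $\|H-\mathbb EH\|_2=O(\sqrt N)$ (Vershynin, 2018, Theorem 4.4.5). Its degree-normalized version therefore differs from $2\,\mathbb EH/N$ by $o(1)$ in operator norm. The two largest singular values of the latter matrix converge to those of the kernel $1+\varepsilon k$, which are $1$ and $\varepsilon$. Hence $\lambda_2\to\varepsilon^2<1$, and the hypergraph is connected for large $N$. Fix one such realization for each large $N$.

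*Trajectory.* Take $U^{(0)}=Y_0$. If $U^{(t-1)}=Y_{t-1}$, then (14) shows that the next preactivation is $Z_tW_t^\top/\theta+o(1)$. By (13) and local constancy, $U^{(t)}=Y_t$ exactly for large $N$. For $t\ge1$, this remains true after a small perturbation of the input. The $\pi$-mass of each type tends to its prescribed mass, which gives the variance limits.

If $T=2$ and $\Sigma_2=\Sigma_0$, omit the types with $t=0$ and set $Y_0=Y_2$. The pairs $(\mathcal Y_2,\mathcal Z_1)$ and $(\mathcal Y_1,\mathcal Z_2)$ are still mutually orthogonal, so the same proof applies. □

**Proof of Theorem 4.2.** *Decay.* Adjointness and the spectral theorem give

$$\mathcal E_E(AX)=\operatorname{tr}\big(X^\top\Pi P(I-P/\lambda_1)X\big)\le\lambda_2\mathcal E_P(X),$$

and likewise $\mathcal E_P(BZ)\le\lambda_2\mathcal E_E(Z)$. Expanding squares gives

$$\mathcal E_P(X)=\frac1{2\lambda_1}\sum_{u,v}\pi_u\psi_uP_{uv}\psi_v\left\|\frac{x_u}{\psi_u}-\frac{x_v}{\psi_v}\right\|_2^2,$$

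with an analogous formula for $\mathcal E_E$. These facts also underlie the proof of (1).

Let $(M_t)$ satisfy (4). Backward induction shows that $M_t\succeq0$. The row map $f_t(x)=\phi_t(W_tx)$ satisfies

$$\big\|M_t^{1/2}(f_t(x)-f_t(y))\big\|_2\le\big\|M_{t-1}^{1/2}(x-y)\big\|_2.$$

Apply this to each term of the pairwise formula. If the Perron vector is nonconstant, homogeneity moves the division by its entries inside $f_t$. Writing $\mathcal E_t$ for the energy on the side of stage $t$, we obtain

$$\mathcal E_t\big(U^{(t)}M_t^{1/2}\big)\le\mathcal E_t\big(C_tU^{(t-1)}M_{t-1}^{1/2}\big)\le\lambda_2\,\mathcal E_{t-1}\big(U^{(t-1)}M_{t-1}^{1/2}\big).$$

Iterating and taking the infimum over $\gamma$ proves (5).

*Optimality.* For $\mathcal D_\pm$, convexity shows that it suffices to impose (4) on sign matrices. This is a finite semidefinite program. It is strictly feasible, as one sees by choosing $M_{T-1},\dots,M_0$ to be successively large multiples of $I$. Its dual therefore attains the value $q_L^2$.

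Let $S_{t,D}\succeq0$ be optimal multipliers, and put $\Sigma_{t-1}=\sum_DS_{t,D}$ for $1\le t\le T$. Stationarity in $\gamma$ and in $M_t$ gives

$$\operatorname{tr}\Sigma_0=1,\qquad\Sigma_t=\sum_DDW_tS_{t,D}W_t^\top D\quad(1\le t<T).$$

Define $\Sigma_T$ by the same formula. The dual objective is then $\operatorname{tr}\Sigma_T=q_L^2$. Decomposing the multipliers into rank-one terms gives $\Sigma_0\xrightarrow{W_1}\cdots\xrightarrow{W_T}\Sigma_T$.

Apply Lemma A.2 and put $r=\theta\varepsilon$. The matrices $r^tU^{(t)}$ form a trajectory for the original weights $W_t$ and the activations $x\mapsto r^t\phi_t(x/r^t)$, which also have class $\mathcal D_\pm$. By (11), this trajectory satisfies

$$\liminf_{N\to\infty}\frac{\mathcal E_P(X^{(L)})}{\lambda_2^{2L}\,\mathcal E_P(X^{(0)})}\ge(1-\varepsilon^2)\,\theta^{2T}q_L^2.$$

Let $\varepsilon\to0$ and then $\theta\to1$. □

**Proof of Theorem 4.4.** *Lower bounds.* Choose maximizers $D_t$ in (3), and use the linear activations $\phi_t=D_t$. Take $X^{(0)}=wc^\top$, where $Pw=\lambda_2w$ and $c$ is a top right singular vector of the product in (3). The energy ratio is $\lambda_2^{2L}g_L^2$.

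For $\mathcal D_+$, convexity allows maximizers with entries in $\{0,1\}$. Biases of large magnitude give $\mathrm{ReLU}(x+b_t)=D_t(x+b_t)$ on every row that occurs. With stochastic aggregation, the bias terms contribute only constant rows, which do not affect the energy.

*Upper bounds.* Theorem 4.2 gives $\Gamma_L\le\lambda_2^Lq_L$, and $q_L\le\bar q_L$ by definition. The diagonal program is also strictly feasible. Its dual provides matrices $\Sigma_t\succeq0$ with

$$\operatorname{tr}\Sigma_0=1,\qquad\operatorname{diag}\Sigma_t=\operatorname{diag}(W_t\Sigma_{t-1}W_t^\top),\qquad\operatorname{tr}\Sigma_T=\bar q_L^2.$$

Let $a_t$ be the entrywise square root of $\operatorname{diag}\Sigma_t$. Then $\|a_0\|_2=1$ and $\|a_T\|_2=\bar q_L$. Define

$$N_T(x)=\|x\|_2,\qquad N_{t-1}(x)=\max_{D\text{ sign}}N_t(W_tDx).$$

These are absolute seminorms satisfying $N_t(W_tx)\le N_{t-1}(x)$ and $N_0(x)\le g_L\|x\|_2$. Lemma A.1 gives $N_t(a_t)\le K_GN_{t-1}(a_{t-1})$, and the factor $K_G$ can be omitted when $W_t$ is nonnegative. Hence $\bar q_L\le K_G^\nu g_L$. The same lemma gives $a_t\le|W_t|a_{t-1}$, which proves the bound by entrywise absolute values.

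Finally, $\mathcal D_+\subset\mathcal D_\pm$, and each matrix in $\mathcal D_\pm$ is a difference of two matrices in $\mathcal D_+$. The gain for $\mathcal D_\pm$ is thus at most $2^T=4^L$ times the gain for $\mathcal D_+$. This proves (8). □

**Proof of Theorem 4.5.** *One signed weight matrix.* By minimality of $K_G$, there are a square matrix $S$ with $\|S\|_{\infty\to1}=1$ and unit vectors $u_i$ such that

$$K:=\sum_j\|v_j\|>1/c,\qquad v_j=\sum_iS_{ji}u_i.$$

Index the channels by pairs $(i,j)$, and set

$$(Wx)_{ij}=\sum_{i',j'}S_{ji'}\,x_{i'j'}.$$

Both $W$ and every matrix in $\mathcal D_\pm$ are contractions for the norm $\max_i\sum_j|x_{ij}|$.

Let $\Sigma$ be the Gram matrix of the vectors $\|v_j\|u_i$, indexed by $(i,j)$, and let $\Delta$ be its diagonal part. Applying $W/K$ to this family puts the vector $v_j$ at position $(i,j)$. Hence $W\Sigma W^\top/K^2$ also has diagonal part $\Delta$.

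Write $\Sigma=\sum_ax_ax_a^\top$. For any matrix $M$, the average of $DMD$ over all sign matrices is the diagonal part of $M$. The families $(2^{-h/2}x_a,D)$ and $(2^{-h/2}Dx_a,D)$, indexed by $a$ and $D$, therefore give

$$\Sigma\xrightarrow{W/K}\Delta\xrightarrow{\ I\ }\Sigma.$$

Lemma A.2 yields a layer with weights $W/(K\theta\varepsilon)$ and $I/(\theta\varepsilon)$. It has a fixed point of positive energy, and it maps a neighborhood of that point onto the point. The contraction property gives $\hat g\le1/(K\theta^2\varepsilon^2)$. Since $\lambda_2\to\varepsilon^2$, we have $\lambda_2\hat g<c$ for $\theta$ near one and $N$ large.

*Two signed weight matrices.* Define $W$ in the same way from $S=\frac12\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $h=4$. For $a=1,2$, let $z_a$ be the indicator of the channels with $i=a$, and put $\Sigma=z_1z_1^\top+z_2z_2^\top$.

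Every entry of $Wz_a$ is $\pm1$. Suitable sign matrices therefore send $Wz_1$ to $z_1+z_2$ and $Wz_2$ to $z_1-z_2$. The outer products of these two vectors sum to $2\Sigma$, so $\Sigma\xrightarrow{W/\sqrt2}\Sigma$. Using this step at both stages of Lemma A.2 gives $\lambda_2\hat g\le(1+o(1))/(2\theta^2)$. □

**Proof of Theorem 4.7.** Let $\mathcal T$ be the map on node pseudometrics given by two steps of Definition 4.6. It is continuous, monotone and positively homogeneous. Since $\mathcal T^Ld_0\le c_Ld_0$, the sequence $c_L$ is submultiplicative, and $\kappa=\inf_Lc_L^{1/L}$ exists. Some power $P^L$ is entrywise positive. For that $L$, independent couplings give $c_L<1$, so $\kappa<1$.

*Upper bound.* Define the seminorms

$$|x|_t=\max_{D_{t+1},\dots,D_T\in\mathcal D}\|D_TW_T\cdots D_{t+1}W_{t+1}x\|_2.$$

Then $|x|_T=\|x\|_2$ and $|x|_0\le g_L\|x\|_2$. The row map $f_t$ is nonexpansive from $|\cdot|_{t-1}$ to $|\cdot|_t$. For any coupling $\omega$ of rows $a$ and $b$ of $C_t$,

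$$(C_tU)_a-(C_tU)_b=\sum_{i,j}\omega(i,j)(U_i-U_j).$$

The triangle inequality and induction give $|U_a^{(t)}-U_b^{(t)}|_t\le g_L\operatorname{osc}(X^{(0)})\,d_t(a,b)$. Taking $t=T$ proves (9).

*An extremal pseudometric.* The pseudometrics whose entries sum to one form a compact convex set. For $\eta>0$, apply Brouwer's theorem to the normalization of $d\mapsto\mathcal Td+\eta d_0$. This gives $d_\eta$ with $\mathcal Td_\eta+\eta d_0=\kappa_\eta d_\eta$. The metric $d_\eta$ is positive off the diagonal and satisfies $\mathcal Td_\eta\le\kappa_\eta d_\eta$, so $\kappa_\eta\ge\kappa$.

A subsequential limit as $\eta\to0$ gives $d\ne0$ with $\mathcal Td=\kappa'd$ and $\kappa'\ge\kappa$. Since $d\le d_0$, we also have $\kappa'\le\kappa$. Thus $\mathcal Td=\kappa d$.

*Converse.* Let $d_E(e,f)$ be the transport distance, with cost $d$, between rows $e$ and $f$ of $A$. By Kantorovich duality, it is the maximum of $(Ax)_e-(Ax)_f$ over functions $x$ that are 1-Lipschitz for $d$. Let $X$ contain one maximizer as a column for each pair of hyperedges. Construct $Z$ in the same way from $B$ and $d_E$, and pad both matrices with zero columns. Then

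$$\|(AX)_e-(AX)_f\|_\infty=d_E(e,f)\ge\|z_e-z_f\|_\infty,$$

$$\|(BZ)_u-(BZ)_v\|_\infty=\kappa\,d(u,v)\ge\kappa\|x_u-x_v\|_\infty.$$

The assignments $(AX)_e\mapsto z_e$ and $(BZ)_u/\kappa\mapsto x_u$ are therefore well defined and nonexpansive in $\ell_\infty$. Extend each output coordinate by McShane's formula $y\mapsto\min_i\big(F(y_i)+\|y-y_i\|_\infty\big)$, where $F(y_i)$ are its prescribed values.

The resulting maps are nonexpansive in $\ell_\infty$. They have class $\mathcal D_\infty$, because a rank-one contraction can send a given vector to any vector of no larger norm. With weights $I$ and $I/\kappa$, we have $\hat g=1/\kappa$, and $X$ is a fixed point. Finally, $\kappa d\ne0$ forces $d_E\ne0$, so $X$ is nonconstant. □

**Proof of Proposition 4.8.** Let $p_a$ be the rows of $C_tU^{(t-1)}W_t^\top$, and let $\bar p$ be their weighted mean. These rows are independent of $b_t$. By hypothesis, their diameter is at most $Cr^t$ for deterministic constants $C$ and $r<1$.

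The probability that the values $p_a+b_t$ span a kink in some coordinate is therefore $O(r^t)$. By Borel–Cantelli, this almost surely happens only finitely often. At all later stages, uniform continuity of $\sigma'$ gives

$$\phi_t(p_a)=\phi_t(\bar p)+D_t(p_a-\bar p)+o(\|p_a-\bar p\|_2),$$

with one matrix $D_t\in\mathcal D_+$ for all rows.

Subtracting weighted means commutes with $A$ and $B$. The centered features thus satisfy

$$\tilde U^{(t)}=C_t\tilde U^{(t-1)}(D_tW_t)^\top+o\big(\|\tilde U^{(t-1)}\|\big).$$

For each fixed $j$, it follows that $\|\tilde X^{(l+j)}\|_\pi\le(\lambda_2^jg_j+o(1))\|\tilde X^{(l)}\|_\pi$ as $l\to\infty$, where $\|X\|_\pi^2=\operatorname{tr}(X^\top\Pi X)$. Since $\mathcal E_P(X)\le\|\tilde X\|_\pi^2$, the limit superior in the statement is at most $\lambda_2g_j^{1/j}$. Let $j\to\infty$. If $\sigma$ has no kinks, the Borel–Cantelli step is unnecessary. □
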